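# Improving Random Projections Using Marginal Norms and Heavy Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $k$ Gaussian projections of two vectors in $\mathbb R^D$ and their norms, the maximum likelihood estimator of Li, Hastie and Church estimates the inner product with asymptotic variance $V_{MLE}/k$. We show that a decoder which also reads the projection matrix can do better with the same sketch. For large $k$ and $k\le D\le e^k$, we prove finite-sample error and tail bounds, with exponentially small remainders, in which $V_{MLE}$ is replaced by $(1+\eta)V^*$ for any fixed $\eta>0$. Here $V^*\le V_{MLE}$ comes from a submodular minimization over the coordinates. When $\log^2k\ll\log D\ll k$, a local minimax lower bound has the same form. On Zipf data in this range, both bounds are asymptotic to $24V_{MLE}\log D/(\pi^2k^2)$. The sharp decoder uses exhaustive search. A polynomial-time decoder attains the Zipf rate up to a factor $O(\log k)$.

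## 1 Introduction

Random projections replace each row $u_i\in\mathbb R^D$ of a data matrix by $v_i=R^Tu_i/\sqrt k$, where $R\in\mathbb R^{D\times k}$ has i.i.d. $N(0,1)$ entries. Inner products and distances are then estimated from the short vectors $v_i$.

Li, Hastie and Church [1] proposed storing the margins $m_i=\|u_i\|^2$ as well. Their main result (Lemma 2 of [1]) is that the maximum likelihood estimator (MLE) of $a=u_1^Tu_2$ has asymptotic variance $V_{MLE}/k$, where

$$V_{MLE}=\frac{(m_1m_2-a^2)^2}{m_1m_2+a^2}.\tag{1}$$

This is the Cramér–Rao bound for the law of $(v_1,v_2)$. To our knowledge, it is still the best variance known for this sketch with these two margins.

That law, however, has $R$ integrated out. The matrix $R$ does not depend on the data and is usually available. It allows a decoder to locate heavy coordinates and remove the noise they cause. We ask how much this is worth, including the leading constant.

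### 1.1 Our Results

We define a quantity $V^*(\lambda)\le V_{MLE}$, the variance that remains after heavy coordinates are removed at a price $\lambda$ each. It involves a small regularization level $\tau$, and we write

$$\ell=\log(k/\tau)\log(1/\tau).$$

Fix $\eta\in(0,1)$. For large $k$, small $\tau$ and $k\le D\le e^k$, we prove the following.

- If $k\lambda\ge(2+\eta)\log D+C\ell$, a mean square error of $(1+\eta)V^*(\lambda)/k$ is attainable for every linearly independent pair, up to an exponentially small term (Theorem 1).
- If $s\log(1/\tau)\log D\le ck$, a polynomial-time decoder competes in the same sense with the removal of the best $s$ coordinates (Theorem 2).
- Both decoders satisfy non-asymptotic tail bounds with these variances (Theorem 3).
- If $\log D\ge C\ell$ and $k\lambda=(2-\eta)\log D$, no decoder beats $(1-\eta)V^*(\lambda)/k$ throughout a small neighborhood of a given pair and its signed coordinate permutations (Theorem 4).

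The gain is in sketch size. Both decoders are much slower than the MLE, and the lower bound concerns Gaussian projections only.

## 2 Random Projections Using Margins and Heavy Coordinates

Let $U=[u_1,u_2]$ have rank two and rows $x_i^T$, and let $\Sigma=U^TU$. Write $r_j$ for the $j$th column of $R$. The sketch provides $y_j=U^Tr_j$ for $j\le k$. For matrices, $\|\cdot\|$ is the Frobenius norm, and for $z\in\mathbb R^2$ we write $|z|_T^2=z^TTz$.

For $S\subseteq[D]$, let $U_S$ be $U$ with the rows outside $S$ set to zero. Define

$$H_S=U_S^TU_S,\qquad T_S=\Sigma-(1-\tau)H_S\succeq\tau\Sigma .$$

Thus $T_S$ is the Gram matrix of the coordinates outside $S$, slightly regularized. Let $\mathcal M$ be the set of symmetric $2\times2$ matrices with off-diagonal entry $1/2$, and put

$$q_T(M)=\operatorname{tr}\big(M(2\Sigma-T)MT\big),\qquad V_S=2\min_{M\in\mathcal M}q_{T_S}(M).\tag{2}$$

Denote the minimizer by $M_S$. Finally, let

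$$f(S)=\log\det T_S,\qquad F_\lambda(S)=f(S)+\lambda|S|,\qquad V^*(\lambda)=V_{S_\lambda},\tag{3}$$

where $S_\lambda$ is the largest minimizer of $F_\lambda$. Appendix A proves the basic properties of these quantities.

**Lemma 1.**

1. $V_\emptyset=V_{MLE}$. If $T_S\preceq t\Sigma$ with $t\le1$, then $V_S\le t(2-t)V_{MLE}$, with equality when $T_S=t\Sigma$.
2. If $S\subseteq S'$ and $T_S\preceq\kappa T_{S'}$, then $V_{S'}\le V_S\le\kappa V_{S'}$. One may always take $\kappa=e^{f(S)-f(S')}$.
3. $f$ is submodular, $S_\lambda$ is well defined, and $|S_\lambda|\le2\log(1/\tau)/\lambda$. For every set $A$, $V^*(\lambda)\le e^{\lambda|A|}V_A$.
4. Suppose $F_\lambda(S)\le\min F_\lambda+\delta$ and $\lambda'>\lambda>\lambda''>0$. Then $(\lambda'-\lambda)|S_{\lambda'}\setminus S|\le\delta$ and $(\lambda-\lambda'')|S\setminus S_{\lambda''}|\le\delta$. In particular, $S_\lambda$ grows as $\lambda$ decreases.

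### 2.1 The Estimators

Choose $k_0$ of the projections for training. Let $X$ be the $k_0\times D$ matrix whose rows are the corresponding $r_j^T$, and let $Y=XU$. For a set $S$, let $\hat W_S\in\mathbb R^{D\times2}$ minimize $\|Y-XW\|$ among matrices supported on the rows in $S$. Put

$$\hat G_S=\frac1{k_0}(Y-X\hat W_S)^T(Y-X\hat W_S),\qquad \hat T_S=(1-\tau)\hat G_S+\tau\hat G_\emptyset .$$

Let $\hat M_S$ minimize $\hat q(M)=\operatorname{tr}(M(2\hat G_\emptyset-\hat T_S)M\hat T_S)$ over $\mathcal M$.

For a projection $j$ outside the training set, with $\hat M=\hat M_S$ and $\hat W=\hat W_S$, define

$$Z_j(S)=y_j^T\hat My_j-\hat M_{11}m_1-\hat M_{22}m_2-r_j^T\hat W\hat M\hat W^Tr_j+\operatorname{tr}(\hat W\hat M\hat W^T).\tag{4}$$

Given the training data, $Z_j(S)$ is unbiased for $a$.

**The estimator $\hat a_\lambda$.** Split the projections into $K=\lceil30/\eta\rceil$ nearly equal folds. Let

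$$\lambda_p=\lambda\Big(1-\frac{\eta p}{10(L+1)}\Big),\qquad p=0,\dots,L+1,$$

where $L$ depends only on $\eta$ and is fixed in Appendix C. For each fold, train on the other folds, and for $p=1,\dots,L$ choose

$$\hat S_p\in\arg\min_S\big(\log\det\hat T_S+\lambda_p|S|\big).$$

Average $Z_j(\hat S_p)$ over these $p$ and all $j\le k$, with each $j$ using the sets trained without its fold. Clip the result to $[-\sqrt{m_1m_2},\sqrt{m_1m_2}]$.

**The estimator $\hat a_{G}$** ("greedy"). Train on $k_0=\lfloor\eta k/5\rfloor$ projections. Starting from $S=\emptyset$, keep adding a coordinate as long as some coordinate lowers $\log\det\hat T_S$ by more than $\theta^2/s$. Here $s$ is a parameter and $\theta$ is a small constant depending on $\eta$. Average $Z_j(S)$ over the remaining projections, and clip as before.

### 2.2 Mean Square Error

Throughout, $C$ and $c$ are positive constants depending only on $\eta\in(0,1)$, and we assume

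$$k\ge C,\qquad k\le D\le e^k,\qquad 0<\tau\le c.\tag{A}$$

The next two theorems are proved in Appendices C and D.

**Theorem 1.** *Assume (A) and $k\lambda\ge(2+\eta)\log D+C\ell$. For every linearly independent $u_1,u_2$,*

$$\mathrm E(\hat a_\lambda-a)^2\le(1+\eta)\frac{V^*(\lambda)}k+m_1m_2e^{-ck}.$$

**Theorem 2.** *Assume (A), and let $s\ge1$ satisfy $s\log(1/\tau)\log D\le ck$. Then $\hat a_G$ can be computed in $O_\eta(kDs\log(1/\tau))$ arithmetic operations. For every linearly independent $u_1,u_2$,*

$$\mathrm E(\hat a_G-a)^2\le\frac{1+\eta}k\min_{|A|\le s}V_A+m_1m_2e^{-ck}.$$

By Lemma 1, neither leading term exceeds $(1+\eta)V_{MLE}/k$. If $T_A\preceq0.1\,\Sigma$ for some $|A|\le s$, the leading term in Theorem 2 is at most $0.19(1+\eta)V_{MLE}/k$.

## 3 Some Tail Bounds

The tail bounds for the MLE in Section 3 of [1] rest on normal and gamma approximations. The following bound needs no approximation. It is proved together with Theorems 1 and 2.

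**Theorem 3.** *Under the assumptions of Theorem 1, let $\hat a=\hat a_\lambda$ and $\sigma^2=(1+\eta)V^*(\lambda)$. Alternatively, under those of Theorem 2, let $\hat a=\hat a_G$ and $\sigma^2=(1+\eta)\min_{|A|\le s}V_A$. In either case, for all $t>0$,*

$$\Pr\Big(|\hat a-a|>\sigma\sqrt{2t/k}\,\big(1+\sqrt{t/k}\big)\Big)\le2e^{-t}+e^{-ck}.$$

The estimate $m_1+m_2-2\hat a$ of the squared distance has exactly twice the error of $\hat a$. For $n$ pairwise linearly independent points, take $t=\log(2n^2/\delta)$. If $t\le ck$, all pairs obey their respective bounds with probability at least $1-\delta$.

## 4 A Lower Bound

Let $\lambda_\pm=(2\pm\eta)\log D/k$ and $T_-=T_{S_{\lambda_-}}$. Let $\mathcal N(U)$ consist of the pairs $U'$ with the same margins as $U$ for which some signed permutation matrix $\Pi$ satisfies

$$\|(U'-\Pi U)z\|\le2\sqrt\tau\,\|Uz\|+k^{-1/4}|z|_{T_-}\qquad\text{for all }z\in\mathbb R^2.\tag{5}$$

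The permutations express that the decoder is not told where the heavy coordinates lie. Write $a'$ for the inner product of the pair $U'$. Appendix E proves the following.

**Theorem 4.** *Assume (A) and $\log D\ge C\ell$, and let $U$ have rank two.*

*(a) Every estimator $\hat a(R,v_1,v_2,m_1,m_2)$ satisfies*

$$\sup_{U'\in\mathcal N(U)}\mathrm E_{U'}(\hat a-a')^2\ge(1-\eta)\frac{V^*(\lambda_-)}k .$$

*(b) If also $T_-\succeq C\tau\Sigma$, an estimator from Theorem 1, chosen without reference to $U$, satisfies*

$$\sup_{U'\in\mathcal N(U)}\mathrm E_{U'}(\hat a-a')^2\le(1+\eta)\frac{V^*(\lambda_+)}k+m_1m_2e^{-ck}.$$

*In both parts, $V^*$ is evaluated at $U$.*

The leading terms agree as $\eta\to0$, unless $V^*$ changes abruptly near $\lambda=2\log D/k$.

### 4.1 Power-Law Data

Fix $\Sigma\succ0$ and $\beta>0$. For even $D$, let $w\in\mathbb R^{D/2}$ be the unit vector with $w_i^2\propto i^{-1-\beta}$, and take

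$$U=\begin{pmatrix}w&0\\0&w\end{pmatrix}\Sigma^{1/2},\qquad\tau=k^{-1-\beta}.$$

Suppose $\log^2k=o(\log D)$ and $\log D=o(k)$, and let $\lambda\asymp\log D/k$.

The minimization (3) separates over the two blocks. Removing the first $s$ coordinates of each block gives $T_S=t(s)\Sigma$, where $t(s)\sim s^{-\beta}/(\beta\zeta(1+\beta))$ for $1\ll s\le k$. The minimizer of $\log t(s)+\lambda s$ is therefore $s\sim\beta/\lambda$, and $t(s)\gg\tau$ there.

By Lemma 1 and Theorem 4, with $\eta\to0$ slowly, the minimax mean square error over $\mathcal N(U)$ is

$$(1+o(1))\,\frac{2}{\beta\zeta(1+\beta)}\Big(\frac{2\log D}{\beta k}\Big)^{\beta}\,\frac{V_{MLE}}k.\tag{6}$$

For Zipf data, $\beta=1$, this is asymptotic to $24V_{MLE}\log D/(\pi^2k^2)$. The variance of the MLE on the same data is still asymptotic to $V_{MLE}/k$.

Theorem 2 gives error $O((\log k\log D/k)^\beta)V_{MLE}/k$ at $U$ in polynomial time. This holds for all $D\ge k$ with $\log k\log D=o(k)$. It also holds, by the case $A=\emptyset$, in the rest of the range above, using $\hat a_G$ without selection when no $s\ge1$ is admissible (see Appendix D).

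## 5 Some Related Work on Random Projections

Control variates built from the margins were studied in [2]. Kang et al. [3] show that, with optimal weights, they have the same asymptotic variance as the MLE. Data-dependent projections [4] reduce the variance by changing the sketch.

Treating heavy coordinates separately is a familiar idea for hashing sketches of skewed data [5, 6]. Those sketches use different matrices, and Theorem 4 says nothing about them.

The closest estimator we know is that of Zhang and Bradic [7]; see also [8]. They estimate the variance of a response by subtracting a fitted quadratic form of known mean, with cross-fitting. Statistic (4) combines this correction with the margin control variates. Their efficiency result assumes a consistent estimate of the regression vector. Here the variance depends on which part of the vector can be learned, and the theorems determine that dependence.

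The price $2\log D$ per coordinate is that of Foster and George [9]. Reeves, Xu and Zadik [10] proved the corresponding sharp threshold for binary sparse vectors, using a conditional second moment argument. Selecting a decodable set by submodular minimization appears in multiuser information theory [11]. Step 3 of Appendix E adapts the resolvability argument for multiple-access channels [12]. Appendix D follows the usual pattern for analyzing forward regression [13].

## 6 Conclusion

The variance (1) can be lowered without enlarging the Gaussian sketch, by using $R$ to remove heavy coordinates. When $\log D\gg\ell$, the upper and lower bounds are both governed by $V^*$ near $2\log D/k$. We have not determined the sharp constant when $D$ is polynomial in $k$, nor whether (6) can be reached in polynomial time.

## A Proof of Lemma 1

For positive semidefinite $A$ and $B$, the quantity $\operatorname{tr}(MAMB)=\|A^{1/2}MB^{1/2}\|^2$ is nondecreasing in each of them. Since

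$$q_T(M)=\operatorname{tr}(M\Sigma M\Sigma)-\operatorname{tr}\big(M(\Sigma-T)M(\Sigma-T)\big),$$

$q_T$ is nondecreasing on $0\preceq T\preceq\Sigma$. Also $q_{t\Sigma}=t(2-t)q_\Sigma$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The constraint $M\in\mathcal M$ reads $\operatorname{tr}(MJ)=1$. By Cauchy–Schwarz,

$$\min_{\mathcal M}q_\Sigma=1/\operatorname{tr}(\Sigma^{-1}J\Sigma^{-1}J)=V_{MLE}/2.$$

This proves part 1.

For part 2, use monotonicity, together with $T_S\preceq\kappa T_{S'}$ and $2\Sigma-T_S\preceq2\Sigma-T_{S'}$ in (2). The eigenvalues of $T_{S'}^{-1}T_S$ are at least 1 and have product $e^{f(S)-f(S')}$, which gives the stated $\kappa$.

For $i\notin S$,

$$f(S\cup\{i\})-f(S)=\log\big(1-(1-\tau)x_i^TT_S^{-1}x_i\big).\tag{7}$$

This is nonincreasing in $S$. Hence $f$ is submodular, and a union of minimizers of $F_\lambda$ is a minimizer. The size bound follows from $F_\lambda(S_\lambda)\le F_\lambda(\emptyset)$ and $T_S\succeq\tau\Sigma$. Optimality gives

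$$f(S_\lambda)-f(S_\lambda\cup A)\le\lambda|A|,\tag{8}$$

so $V^*(\lambda)\le e^{\lambda|A|}V_{S_\lambda\cup A}\le e^{\lambda|A|}V_A$.

For part 4, let $A=S_{\lambda'}\setminus S$ and $B=S\setminus S_{\lambda''}$. Optimality and submodularity give

$$\lambda'|A|\le f(S_{\lambda'}\setminus A)-f(S_{\lambda'})\le f(S)-f(S\cup A)\le\lambda|A|+\delta,$$

$$\lambda|B|-\delta\le f(S\setminus B)-f(S)\le f(S_{\lambda''})-f(S_{\lambda''}\cup B)\le\lambda''|B|.\qquad\square$$

For later use, set $\mu=\tau/k^3$ and $N=S_\mu$. By part 3, (7) and (8),

$$|N|+1\le(k/\tau)^4,\qquad(1-\tau)x_i^TT_N^{-1}x_i\le\mu\quad(i\notin N).\tag{9}$$

## B Three Auxiliary Lemmas

Define

$$Q_S=UM_SU^T-U_SM_SU_S^T,\qquad\hat Q_S=U\hat M_SU^T-\hat W_S\hat M_S\hat W_S^T,$$

and let $\varphi_j(Q)=r_j^TQr_j-\operatorname{tr}Q$. Then $Z_j(S)-a=\varphi_j(\hat Q_S)$.

**Lemma 2.** *For $\tau\le1/4$, we have $2\|Q_S\|^2\le V_S$. If $S\subseteq S'$, then $\|Q_S-Q_{S'}\|^2\le V_S-V_{S'}$.*

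*Proof.* The matrix $U_SMU_S^T$ is the $S\times S$ block of $UMU^T$. Therefore

$$\|UMU^T-U_SMU_S^T\|^2=q_{\Sigma-H_S}(M)\le q_{T_S}(M),\tag{10}$$

which gives the first claim.

Stack $\sqrt{1-\tau}\,U$ on top of $(\tau\Sigma)^{1/2}$ to obtain $\tilde U=[\tilde u_1,\tilde u_2]$. Let $\tilde Q_S$ be $\tilde UM_S\tilde U^T$ with its $S\times S$ block set to zero, so that $\|\tilde Q_S\|^2=V_S/2$.

By the choice of $M_S$, the matrix $\tilde Q_S$ is the component of $(\tilde u_1\tilde u_2^T+\tilde u_2\tilde u_1^T)/2$ orthogonal to the span of $\tilde u_1\tilde u_1^T$, $\tilde u_2\tilde u_2^T$ and the matrices supported on $S\times S$. These spans grow with $S$, so $\|\tilde Q_S-\tilde Q_{S'}\|^2=(V_S-V_{S'})/2$. The upper left $D\times D$ block of $\tilde Q_S$ is $(1-\tau)Q_S$, and the second claim follows. $\square$

Call $S$ *$\theta$-regular* if

$$\big|\|Xw\|^2/k_0-\|w\|^2\big|\le\theta\|w\|^2\quad\text{on }\operatorname{span}(u_1,u_2,e_i:i\in S).$$

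The singular values of a $k_0\times d$ standard Gaussian matrix lie in $\sqrt{k_0}\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ [14]. Hence, for $\theta\le1$, a fixed $S$ with $|S|+2\le\theta^2k_0/36$ satisfies

$$\Pr(S\text{ is not }\theta\text{-regular})\le2e^{-\theta^2k_0/72}.\tag{11}$$

**Lemma 3.** *If $S$ is $\theta$-regular and $\theta\le1/10$, then*

$$(1-\theta)T_S\preceq\hat T_S\preceq(1+\theta)T_S,\qquad\|(\hat W_S-U_S)z\|\le2\theta|z|_{T_S},\qquad\|\hat Q_S-Q_S\|\le20\theta\sqrt{V_S}.$$

*Proof.* Write $T,M,\hat M,q$ for $T_S,M_S,\hat M_S,q_{T_S}$. The number $z^T\hat G_Sz$ is the minimum of $\|X(Uz-w)\|^2/k_0$ over $w$ supported on $S$. It thus lies within a factor $1\pm\theta$ of $z^T(\Sigma-H_S)z$. The same holds for $\emptyset$, which gives the first claim.

Let $E=\hat W_S-U_S$ and $b=(U-U_S)z$, so that $b\perp Ez$. The normal equations give

$$(1-\theta)\|Ez\|^2\le\langle XEz,Xb\rangle/k_0\le\theta\|Ez\|\|b\|.$$

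Since $\|b\|\le|z|_T$, we get $E^TE\preceq4\theta^2T$.

As $2\Sigma-T\succeq\Sigma$, the matrix $2\hat G_\emptyset-\hat T_S$ is within a factor $1\pm3\theta$ of $2\Sigma-T$. Hence $|\hat q-q|\le5\theta q$ on all symmetric matrices.

The matrix $\Delta=\hat M-M$ is diagonal, so the associated bilinear forms satisfy $q(M,\Delta)=\hat q(\hat M,\Delta)=0$. Consequently

$$\hat q(\Delta)=(q-\hat q)(M,\Delta)\le5\theta\sqrt{q(M)q(\Delta)}.$$

This yields $\sqrt{q(\Delta)}\le10\theta\sqrt{q(M)}$ and $\sqrt{q(\hat M)}\le2\sqrt{q(M)}$. Now

$$\hat Q_S-Q_S=(U\Delta U^T-U_S\Delta U_S^T)-E\hat MU_S^T-U_S\hat ME^T-E\hat ME^T.$$

By (10), the first term has norm at most $\sqrt{q(\Delta)}$. The other three have total norm at most $(4\theta+4\theta^2)\sqrt{q(\hat M)}$. Since $q(M)=V_S/2$, the last claim follows. $\square$

**Lemma 4.** *Let $\xi$ be a finite sum of terms $k^{-1}\sum_{j\in I_i}\varphi_j(Q_i)$, where $I_i\subseteq[k]$, the symmetric matrix $Q_i$ is independent of $(r_j)_{j\in I_i}$, and $2\|Q_i\|^2\le\sigma_i^2$ almost surely. If $\sum_i\sigma_i\le\sigma$, then*

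$$\mathrm E\xi^2\le\sigma^2/k,\qquad\Pr\big(|\xi|>\sigma\sqrt{2t/k}\,(1+\sqrt{t/k})\big)\le2e^{-t}.$$

*Proof.* The $i$th term $\xi_i$ has second moment at most $\sigma_i^2/k$, so Minkowski's inequality gives the first claim.

Condition on $Q_i$, diagonalize it, and use $\log\mathrm Ee^{x(g^2-1)}\le x^2/(1-2|x|)$ for $g\sim N(0,1)$ and $|x|<1/2$. This gives

$$\log\mathrm Ee^{x\xi_i/\sigma_i}\le\frac{x^2}{2k(1-\sqrt2|x|/k)},\qquad|x|<k/\sqrt2.$$

By convexity, $\xi/\sigma$ satisfies the same bound. The sub-gamma tail inequality [15, Section 2.4] gives the second claim. $\square$

## C Proof of Theorem 1 and Its Tail Bound

We choose the constants in this order: $K$, then $L$ large and $\theta$ small, then $\gamma$ small, and finally $C$ and $c$.

Fix a fold, so that $k_0\ge(1-2/K)k$. Let $s_0=3\log(1/\tau)/\lambda$. Then $s_0\log(k/\tau)\le3k/C$. Every $S_{\lambda_p}$ is contained in $N$ and has size at most $s_0$. Since $\tau\hat G_\emptyset\preceq\hat T_S\preceq\hat G_\emptyset$, also $|\hat S_p|\le s_0$. By (9), $N$ has at most $e^{12k/C}$ subsets of size at most $s_0$.

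**Step 1: a good event.** For $|S|\le s_0$, let $P_S$ be the projection onto the span of the columns $X_i$, $i\in S$. Fix a $D\times2$ matrix $O_S$ with orthonormal columns that vanishes on $S$ and whose range contains that of $U-U_S$. Then $G=XO_S$ is standard Gaussian and independent of $P_S$. Define

$$\Lambda_S=\det\big(G^T(I-P_S)G\big)/\det(G^TG).$$

This is Wilks' statistic in dimension two, so $\sqrt{\Lambda_S}\sim\mathrm{Beta}(k_0-|S|-1,|S|)$ for $S\ne\emptyset$ [16, Section 8.4]. Bounding the beta density gives

$$\Pr(-\log\Lambda_S>t)\le k^{|S|}e^{-t(1-3/K)k/2}.$$

Take $t=2(|S\setminus N|\log D+\gamma k)/((1-3/K)k)$. This is at most $(1-\eta/5)\lambda|S\setminus N|+4\gamma$. A union bound over $|S|\le s_0$ has total probability at most $(s_0+1)e^{15k/C-\gamma k}$.

Therefore, except with probability $e^{-c'k}$ for some $c'=c'(\eta)>0$, all of the following hold for $|S|\le s_0$:

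- (i) $-\log\Lambda_S\le(1-\eta/5)\lambda|S\setminus N|+4\gamma$.
- (ii) $S$ is $\gamma$-regular if $S\subseteq N$.
- (iii) $S$ is $\theta$-regular if $\lambda|S\setminus N|\le110\gamma/\eta$.
- (iv) $\|X_i\|^2\le8k$ for every $i\in[D]$.

Parts (ii) and (iii) follow from (11). In (iii) there are at most $\exp(12k/C+110\gamma k/\eta)$ sets. Part (iv) follows from the chi-squared tail bound and $D\le e^k$. We work on this event.

**Step 2: $\hat S_p$ nearly minimizes $F_{\lambda_p}$.** Let $E_S=X(U-U_S)$ and

$$\check T_S=(1-\tau)E_S^TE_S/k_0+\tau\hat G_\emptyset.$$

We have $E_S=G\Psi$ for a fixed $2\times2$ matrix $\Psi$, and $\hat G_S=E_S^T(I-P_S)E_S/k_0$. For $\Delta\succeq0$, the ratio

$$\det(B-\Delta)/\det B=\det(I-\Delta^{1/2}B^{-1}\Delta^{1/2})$$

is nondecreasing in $B\succ\Delta$. Hence $\det\hat T_S\ge\Lambda_S\det\check T_S$ when $\Psi$ is invertible, and by continuity in general.

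By (ii), $\check T_{S\cap N}$ is within a factor $1\pm\gamma$ of $T_{S\cap N}$. By (iv) and (9),

$$\|(E_S-E_{S\cap N})z\|/\sqrt{k_0}\le4k\sqrt{2\mu}\,|z|_{T_N}\le6k^{-1/2}|z|_{T_{S\cap N}}.$$

Thus $\check T_S\succeq(1-2\gamma)T_{S\cap N}$. With (i), we obtain

$$\log\det\hat T_S\ge f(S\cap N)-(1-\eta/5)\lambda|S\setminus N|-9\gamma.$$

On the other hand, (ii) gives $\log\det\hat T_{S_{\lambda_p}}\le f(S_{\lambda_p})+2\gamma$.

Compare $\hat S=\hat S_p$ with $S_{\lambda_p}$, using $\lambda_p\ge(1-\eta/10)\lambda$:

$$F_{\lambda_p}(\hat S\cap N)+\frac{\eta\lambda}{10}|\hat S\setminus N|\le\min F_{\lambda_p}+11\gamma.$$

Therefore $\lambda|\hat S\setminus N|\le110\gamma/\eta$, and $\hat S$ is $\theta$-regular by (iii). Since $f(\hat S)\le f(\hat S\cap N)$, also

$$F_{\lambda_p}(\hat S)\le\min F_{\lambda_p}+\delta,\qquad\delta=121\gamma/\eta.$$

**Step 3: averaging over $p$ gives stability.** Write $V^{(p)}=V^*(\lambda_p)$, which is nonincreasing in $p$, and $V=V^{(0)}=V^*(\lambda)$. Let $\delta'=10(L+1)\delta/\eta$, which we may assume is at most $1/2$.

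By Lemma 1(4), the sets $A=S_{\lambda_{p-1}}\setminus\hat S$ and $B=\hat S\setminus S_{\lambda_{p+1}}$ satisfy $\lambda|A|,\lambda|B|\le\delta'$. Put $S'=\hat S\cup A$. Then

$$S_{\lambda_{p-1}}\subseteq S'\subseteq S_{\lambda_{p+1}}\cup B,\qquad f(\hat S)-f(S')\le\lambda|A|+\delta\le2\delta'.$$

Lemma 1(2) and (8) now give

$$V_{\hat S}-V_{S'}\le4\delta'V,\qquad V_{\hat S}\le3V,\qquad V_{S'}\ge e^{-\delta'}V^{(p+1)}\ge V^{(p+1)}-\delta'V.$$

Apply Lemma 3 to $\hat S$, and Lemma 2 to the inclusions $\hat S\subseteq S'$ and $S_{\lambda_{p-1}}\subseteq S'$:

$$\|\hat Q_{\hat S_p}-Q_{S_{\lambda_{p-1}}}\|\le(35\theta+3\sqrt{\delta'})\sqrt V+\sqrt{V^{(p-1)}-V^{(p+1)}}.$$

Let $\bar Q=L^{-1}\sum_{p=1}^LQ_{S_{\lambda_{p-1}}}$. This matrix is deterministic, and $2\|\bar Q\|^2\le V$. The differences $V^{(p-1)}-V^{(p+1)}$ sum to at most $2V$, so Cauchy–Schwarz gives

$$\Big\|\frac1L\sum_{p=1}^L\hat Q_{\hat S_p}-\bar Q\Big\|\le\big(35\theta+3\sqrt{\delta'}+\sqrt{2/L}\big)\sqrt V\le\frac{\eta}{4K}\sqrt V.\tag{12}$$

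The last inequality holds by our choice of $L$, $\theta$ and $\gamma$.

**Step 4: conclusion.** For each fold $I$, let $\Delta_I$ be the matrix on the left of (12) when that fold's good event holds, and zero otherwise. It is independent of $(r_j)_{j\in I}$. When all $K$ good events hold, the error before clipping equals

$$\xi=\frac1k\sum_{j=1}^k\varphi_j(\bar Q)+\sum_I\frac1k\sum_{j\in I}\varphi_j(\Delta_I).$$

Lemma 4 applies with $\sigma^2=(1+\eta)V$, because $(1+\sqrt2\eta/4)^2\le1+\eta$.

Clipping cannot increase the error, and it bounds the squared error by $4m_1m_2$. Some good event fails with probability at most $Ke^{-c'k}\le e^{-ck}/4$. This proves Theorem 1 and the first case of Theorem 3. $\square$

## D Proof of Theorem 2 and Its Tail Bound

The function $\log\det\hat T_S$ has range at most $2\log(1/\tau)$. The selection therefore stops within $s_1=2s\log(1/\tau)/\theta^2$ steps. Each step costs $O(kD)$ if the residual columns are updated by Gram–Schmidt.

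By (11) and the assumption on $s$, all sets of size at most $s_1+s$ are $\theta$-regular, except with probability $e^{-ck}/4$. Assume that they are.

Let $S$ be the final set, $T=T_S$, and $|A|\le s$. Adding $i\in A\setminus S$ would subtract $g_ig_i^T$ from $\hat G_S$, where

$$g_i=\frac{Y^T(I-P_S)X_i}{\sqrt{k_0}\,\|(I-P_S)X_i\|}.$$

The stopping rule gives $(1-\tau)g_i^T\hat T_S^{-1}g_i\le\theta^2/s$.

Fix $z$, and set $b=(U-\hat W_S)z$ and $w=U_{A\setminus S}z$. Then $Xb=(I-P_S)Yz$. Using Lemma 3 and $\|X_i\|^2\le(1+\theta)k_0$, we get

$$|\langle X_i,Xb\rangle|/k_0\le\theta\sqrt{3/s}\,|z|_T,\qquad\|b\|^2\le(1+4\theta^2)|z|_T^2.$$

Since $S\cup A$ is $\theta$-regular and $\|w\|_1\le\sqrt s\,\|w\|$,

$$\|w\|^2=\langle w,b\rangle\le|\langle Xw,Xb\rangle|/k_0+\theta\|w\|\|b\|\le3\theta\|w\||z|_T.$$

Thus $T_{S\cup A}\succeq(1-9\theta^2)T$, and Lemma 1(2) gives $V_S\le V_A/(1-9\theta^2)$. By Lemmas 2 and 3,

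$$2\|\hat Q_S\|^2\le\frac{(1+29\theta)^2}{1-9\theta^2}\min_{|A|\le s}V_A.$$

Apply Lemma 4 to the held-out projections, with the matrix $k\hat Q_S/(k-k_0)$ on the good event and zero otherwise. For small $\theta$, we may take $\sigma^2=(1+\eta)\min_{|A|\le s}V_A$. Clipping is handled as in Appendix C. $\square$

If selection is skipped, only the regularity of $\emptyset$ is needed. The same argument then gives both bounds with $\sigma^2=(1+\eta)V_{MLE}$ under (A) alone.

## E Proof of Theorem 4

In this appendix $X=R^T$ has all $k$ rows, and $Z$ denotes a $k\times2$ standard Gaussian matrix independent of everything else. Write $S=S_{\lambda_-}\subseteq N$, $T=T_S$, $V=V_S$ and $B=N\setminus S$. Note that $|N|\le D^{4/C}$.

### E.1 The Coordinates Outside $S$ Act as Gaussian Noise

Choose $|B|$ disjoint blocks in $[D]\setminus S$, each of the same size $D_0\ge D^{1-\eta/8}$. Move each row $i\in B$ of $U$ to an independent uniform position $\pi(i)$ in its own block. Place the rows $i\notin N$ in the remaining positions outside $S$, in a fixed order and with independent random signs $\epsilon_i$. Call the resulting matrix $U^\circ$. It vanishes on $S$, and $U_S+U^\circ=\Pi U$ for a signed permutation $\Pi$.

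Next choose two orthogonal subspaces of dimension $d=\lfloor D/3\rfloor$, both orthogonal to the columns of $U^\circ$ and to the $e_i$ with $i\in S$. Let the two columns of $O$ be independent uniform unit vectors in these subspaces. Define

$$\Xi=\sqrt{1-\tau}\,U^\circ+O(\tau\Sigma)^{1/2}.$$

Then $\Xi$ vanishes on $S$, and $\Xi^T\Xi=T$ exactly.

**Lemma 5.** *For any $\varepsilon>0$, if $C$ is large enough in terms of $\eta$ and $\varepsilon$, the laws of $(X,X\Xi)$ and $(X,ZT^{1/2})$ are within $\varepsilon$ in total variation.*

*Proof.* We replace the three parts of $X\Xi$ in turn.

*Step 1: the vectors $O$.* Given $X$ and $U^\circ$, the columns of $XO$ are independent. Each has the law of $(GG^T/d)^{1/2}g$, where $G$ is the restriction of $X$ to its subspace, and $g$ consists of the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

The law of $g$ is within $2(k+3)/(d-k-3)$ of $N(0,I_k)$ [17]. The law $N(0,\Omega)$ is within $\frac32\|\Omega-I\|$ of $N(0,I)$ [18]. Also $\mathrm E\|GG^T/d-I\|^2=k(k+1)/d$. So $XO$ may be replaced by $Z$ at a cost of $O(k/\sqrt D)$.

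*Step 2: the rows outside $N$.* Condition on $\pi$. Consider the sum of $Z(\tau\Sigma)^{1/2}$ and the contribution of these rows, multiplied on the right by $T_N^{-1/2}$. Put $z_i=\sqrt{1-\tau}\,T_N^{-1/2}x_i$. By (9),

$$\sum_{i\notin N}z_iz_i^T\preceq(1-\tau)I,\qquad\kappa:=\sum_{i\notin N}\|z_i\|^4\le2\mu.$$

Given the signs, each $r_j$ and the corresponding row of this sum are jointly Gaussian. Their covariance is $I+A_\epsilon$, where $A_\epsilon=\begin{pmatrix}0&W_\epsilon\\W_\epsilon^T&0\end{pmatrix}$ and the nonzero rows of $W_\epsilon$ are the $\epsilon_iz_i^T$.

When $A$ and $A'$ have operator norm below 1, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$ under $N(0,I)$. Therefore the sign mixture has chi-squared divergence from the standard Gaussian law given by

$$1+\chi^2=\mathrm E\det(I-\Gamma)^{-k}\le\mathrm E\exp\big(k\operatorname{tr}\Gamma+k\|\Gamma\|^2/\tau\big),\qquad\Gamma=\sum_{i\notin N}\epsilon_i\epsilon_i'z_iz_i^T.$$

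Here $\epsilon'$ is an independent copy of $\epsilon$, and we used $-\log(1-x)\le x+x^2/\tau$ for $x\le1-\tau$.

Rademacher sums are sub-Gaussian, so $\mathrm Ee^{2k\operatorname{tr}\Gamma}\le e^{2k^2\kappa}$. With $g$ a standard Gaussian $2\times2$ matrix, they also satisfy

$$\mathrm Ee^{x\|\Gamma\|^2}=\mathrm Ee^{\sqrt{2x}\langle g,\Gamma\rangle}\le(1-2x\kappa)^{-1/2},\qquad0\le2x\kappa<1.$$

Cauchy–Schwarz gives $\chi^2=O(1/k)$. The sum may thus be replaced by $ZT_N^{1/2}$ at a cost of $O(k^{-1/2})$.

*Step 3: the rows in $B$.* Now put $z_i=\sqrt{1-\tau}\,T^{-1/2}x_i$, and let $\Gamma_A=\sum_{i\in A}z_iz_i^T$ for $A\subseteq B$. After multiplication by $T^{-1/2}$, the remaining observation has the law of

$$Y=\sum_{i\in B}X_{\pi(i)}z_i^T+Z(I-\Gamma_B)^{1/2}.$$

We compare it with the null law $\mathrm P_0$, under which $Y$ is standard Gaussian and independent of $X$.

Fix $\pi$. Let $e^{\iota_A}$ be the ratio of the conditional density of $Y$ given $(X_{\pi(i)})_{i\in A}$ to the standard Gaussian density. By (8),

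$$I_A:=-\tfrac k2\log\det(I-\Gamma_A)=\tfrac k2\big(f(S)-f(S\cup A)\big)\le(1-\eta/2)|A|\log D.$$

Let $h_1,h_2$ be the eigenvalues of $\Gamma_A$. In its eigenbasis, each of the $2k$ entries of $Y$ contributes to $\iota_A-I_A$ half the difference of the squares of two standard normals with correlation $\sqrt{1-h_p}$. These contributions are independent, and each is distributed as $\sqrt{h_p}\,gg'$ with $g,g'$ independent standard normals. For $0\le x\le1$, it follows that

$$\mathrm Ee^{x\iota_A}=e^{xI_A}\prod_{p=1}^2(1-x^2h_p)^{-k/2}\le e^{(x+x^2)I_A}.$$

Take $x=\eta/8$ and $\rho=(1-\eta/4)\log D$. The event $\mathcal G_\pi=\{\iota_A\le\rho|A|\text{ for all }A\subseteq B\}$ then fails with probability

$$\varepsilon_1\le(1+D^{-\eta^2/64})^{|B|}-1.$$

Let $g_\pi=e^{\iota_B}1_{\mathcal G_\pi}$, and let $\bar g$ be its average over $\pi$. Then $\mathrm E_0\bar g=1-\varepsilon_1$.

Two independent placements $\pi,\pi'$ agree exactly on $A$ with probability at most $D_0^{-|A|}$. In that case, under $\mathrm P_0$, the variables $g_\pi$ and $g_{\pi'}$ are conditionally independent given $Y$ and the shared columns. Each has conditional mean at most $e^{\iota_A}1\{\iota_A\le\rho|A|\}$. Hence $\mathrm E_0g_\pi g_{\pi'}\le e^{\rho|A|}$, and

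$$\mathrm E_0\bar g^2\le(1+e^\rho/D_0)^{|B|}\le\exp(|B|D^{-\eta/8}).$$

The true likelihood ratio is at least $\bar g$. The total variation distance is therefore at most

$$\mathrm E_0(1-\bar g)_+\le\big(\exp(|B|D^{-\eta/8})-1+2\varepsilon_1\big)^{1/2}.$$

All three costs tend to zero as $C\to\infty$, uniformly under our assumptions. $\square$

### E.2 Proof of Part (a)

Let $M=M_S$, $W=\sqrt{1-\tau}\,U_S$ and $H=W^TW=\Sigma-T$. The gradient of $q_T$ at $M$ is $2(HMT+TMH+TMT)$. Its diagonal vanishes by optimality, and its inner product with $M$ is $2q_T(M)=V$. So the gradient equals $VJ$.

For a constant $h$ and $|\omega|\le\omega_0=h/\sqrt{kV}$, define

$$W_\omega=W(I+2\omega MT),\qquad T_\omega=T+2\omega TMT-4\omega^2TMHMT.$$

Then $W_\omega^TW_\omega+T_\omega=\Sigma+\omega VJ$.

Put $A_1=T^{1/2}MT^{1/2}$ and $A_2=T^{1/2}MHMT^{1/2}\succeq0$. Then $2\|A_1\|^2+4\operatorname{tr}A_2=V$, and so

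$$\Omega_\omega:=T^{-1/2}T_\omega T^{-1/2}=I+2\omega A_1-4\omega^2A_2=I+O(h/\sqrt k).$$

Take the data to be the random pair

$$U_\omega=W_\omega+\Xi\Psi_\omega,\qquad\Psi_\omega=T^{-1/2}\Omega_\omega^{1/2}T^{1/2}.$$

Its Gram matrix is $\Sigma+\omega VJ$. The margins are therefore exactly $m_1,m_2$, and the inner product is $a+\omega V$. Moreover,

$$U_\omega-\Pi U=(\sqrt{1-\tau}-1)\Pi U+O(\tau\Sigma)^{1/2}+2\omega WMT+\Xi(\Psi_\omega-I).$$

Applied to $z$, the first two terms have total norm at most $2\sqrt\tau\|Uz\|$. The last two have norm at most a constant times $hk^{-1/2}|z|_T$. Thus $U_\omega\in\mathcal N(U)$ for large $k$.

By Lemma 5, for every $\omega$ the observation $(X,XU_\omega)$ is within $\varepsilon$ in total variation of the regression model $(X,XW_\omega+ZT_\omega^{1/2})$. The Fisher information per row in that model is

$$4\operatorname{tr}(A_2\Omega_\omega^{-1})+\tfrac12\big\|\Omega_\omega^{-1/2}(2A_1-8\omega A_2)\Omega_\omega^{-1/2}\big\|^2\le\big(1+O(h/\sqrt k)\big)V.$$

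Give $\omega$ the prior density $\omega_0^{-1}\cos^2(\pi\omega/2\omega_0)$, whose Fisher information is $\pi^2/\omega_0^2$. The van Trees inequality [19] bounds the Bayes risk below by the squared derivative of the target, divided by the expected sample information plus the prior information. For the target $a+\omega V$ in the regression model, this gives

$$\frac{V/k}{1+O(h/\sqrt k)+\pi^2/h^2}.$$

We may clip any estimator to $[a-\omega_0V,a+\omega_0V]$, after which its loss is at most $4h^2V/k$. Returning to the actual observation changes its risk by at most $4h^2\varepsilon V/k$. Choose $h$ large, then $\varepsilon$ small, then $C$ large. The supremum over $\mathcal N(U)$ is at least the Bayes risk, which proves (a). $\square$

### E.3 Proof of Part (b)

Let $U'\in\mathcal N(U)$, and mark its quantities with primes. The function $V^*$ is invariant under signed permutations, so we may take $\Pi=I$. By (5) and the extra assumption,

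$$\|(U'-U)z\|\le\varepsilon|z|_{T_-},\qquad\varepsilon=2/\sqrt C+k^{-1/4}.$$

For any set $A$, $|z|_{T_A}$ is the norm of $Uz$ after its entries in $A$ are multiplied by $\sqrt\tau$. Hence $T'_A$ is within a factor $1\pm O(\varepsilon)$ of $T_A$ for all $A\subseteq S_{\lambda_-}$, including $A=\emptyset$. As in Lemma 3, such sets satisfy

$$f'(A)=f(A)+O(\varepsilon),\qquad V_A'=(1+O(\varepsilon))V_A.$$

Apply Theorem 1 with $\eta/3$ in place of $\eta$ and with $\lambda=(2+\eta/2)\log D/k$. This is allowed because $\log D\ge C\ell$. Let $S_+=S_{\lambda_+}$ and $A=S_+\setminus S'_\lambda$. By optimality and submodularity,

$$\lambda_+|A|\le f(S_+\setminus A)-f(S_+)\le f'(S'_\lambda)-f'(S'_\lambda\cup A)+O(\varepsilon)\le\lambda|A|+O(\varepsilon).$$

So $\lambda|A|=O(\varepsilon/\eta)$. Lemma 1(2) and (8) now give

$$V'_{S'_\lambda}\le e^{\lambda|A|}V'_{S_+}\le\big(1+O(\varepsilon/\eta)\big)V^*(\lambda_+).$$

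For large $C$, Theorem 1 yields (b). $\square$
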